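# Nonlinear coherent quantum filters can outperform linear filters with the same number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean square optimal coherent quantum filtering for a stable linear quantum plant, with the number of filter modes and the passive losses of the filter fixed. An optimal linear filter is known to be stationary under nonlinear (Weyl) variations of its energy operators. We show that it need not be a local minimum. Suppose the received field is weak (as it is for any plant after a sufficiently lossy line), the filter losses are small, and the filter has fewer modes than the McMillan degree of a plant correlation kernel. Then optimal linear filters exist, and each of them is a saddle point: an arbitrarily small Weyl variation lowers the cost. In the same weak field limit, we find the optimal cost over all causal filters to first order and attain it with a lossless filter without additional modes. Outside this limit, we construct plants for which a strongly nonlinear filter beats all linear filters with the same number of modes by an arbitrarily large factor. This also occurs at full order if all but one of the filter modes are heavily damped.

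## I. INTRODUCTION

A coherent quantum filter is an open quantum system which is driven by the output field of a quantum plant and tracks the plant variables without measurement. Both systems obey Hudson–Parthasarathy quantum stochastic differential equations (QSDEs) [1]. Designing the filter therefore amounts to choosing its energy operators, that is, its Hamiltonian and coupling operators. Most of the theory of coherent filtering and control deals with linear systems and mean square criteria [2], [3], [4].

Vladimirov [5] pointed out that optimality conditions derived within the linear class leave open whether a nonlinear filter could do better for a linear plant. He introduced the transverse Hamiltonian in order to compute first variations along arbitrary perturbations of the energy operators; see also [7]. In [6], with the dimensions and the noise coupling of the filter fixed, he showed that stationarity among linear filters implies stationarity under Weyl variations, which are trigonometric polynomials of the filter variables. This property was called local sufficiency of linear filters.

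The present paper answers the question affirmatively in that setting and shows that local sufficiency can fail at second order. In the first two results below, $\epsilon$ is the amplitude of the received field, $\nu$ is the number of filter modes, and $d$ is the McMillan degree of the leading order correlation between the estimated variables and that field.

1. If $\nu<d$, and $\epsilon$ and the filter losses are small enough, then every globally optimal linear filter has a Weyl variation with zero first derivative and negative second derivative of the cost (Theorem 1).
2. To first order in $\epsilon$, the optimal cost over all causal filters is given by a nuclear norm and is attained by a lossless filter with $\nu$ modes. Lossless linear filters attain it if and only if $\nu\ge d$ (Theorem 2).
3. For suitable plants with strong outputs, the ratio of the best linear cost to the cost of a nonlinear filter is arbitrarily large. The filter is either lossless with one mode fewer than the plant, or of any order with all but one of its modes heavily damped (Theorem 3).

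The mechanism behind Theorem 1 is as follows. A weak field leaves the higher number states of the filter almost empty. A nonlinear perturbation can make one of them act as an extra mode which absorbs the field reflected by the filter. The available poles include all multiples of a filter pole, and a nonzero rational residual cannot vanish at all of them.

This argument is related to that of Zheng and Tang [8], who obtain negative curvature in classical LQG control by appending a controller state and using a rational residual. Here no mode is appended. Soh [9] has shown that one Kerr mode with delayed feedback can replace many linear modes in nonlinear computational tasks, whereas our plant is linear and our cost is quadratic. We also use the coherent absorber of [10] and the familiar idea of encoding one quantum system in an oscillator [11].

Sections II and III give the notation and the problem. Section IV justifies the second variation. Section V computes it for weak fields, and Section VI locates the optimal linear filters. Sections VII–IX prove the three theorems, and Section X concludes.

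## II. PRINCIPAL NOTATION

For a vector of operators, $(\cdot)^\#$ is the entrywise adjoint and $(\cdot)^\dagger$ is its transpose. The conjugate transpose of a matrix is $(\cdot)^*$, and "h.c." stands for the adjoint of the preceding terms. Quantum expectation is denoted by $\mathbf E$. The constants $c,c',\lambda>0$ in estimates may change from line to line.

For matrix-valued functions in $L^2(\mathbb R_+)$, put
$$
(h,k):=\int_0^\infty hk^*\,dt,\qquad \|h\|^2:=\operatorname{Tr}(h,h),\qquad \|h\|_{\rm nuc}:=\operatorname{Tr}\sqrt{(h,h)} .
$$
The orthogonal projection $P_{\mathcal E}$ onto a subspace $\mathcal E$ of row-valued functions acts row by row. If $h$ and $k$ have $\nu$ rows, the rows of $h$ lie in $\mathcal E$, and $(h,h)\preccurlyeq I$, then the singular value decomposition gives
$$
\operatorname{Re}\operatorname{Tr}(h,k)\le\|P_{\mathcal E}k\|_{\rm nuc}. \tag{1}
$$
If $\dim\mathcal E\ge\nu$, equality holds for some $h$ with orthonormal rows. The same is true for $\nu$-tuples in any Hilbert space.

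Let $\mathcal N$ be the total number operator of the modes under consideration. The Fréchet space $\mathfrak S$ of Schwartz operators has the seminorms $|\rho|_j:=\|(\mathcal N+1)^j\rho(\mathcal N+1)^j\|_1$, where $\|\cdot\|_1$ is the trace norm. Passing to the characteristic function is a topological isomorphism of $\mathfrak S$ onto the space of Schwartz functions [12]. A *finite matrix* is an operator with finitely many nonzero entries in the number basis.

## III. PLANTS AND FILTERS BEING CONSIDERED

The plant is an open quantum harmonic oscillator. Its vector $X$ of self-adjoint variables has a nonsingular commutation matrix, its Hamiltonian is quadratic, and its coupling operators are linear. Thus $dX=AX\,dt+B\,dW$, with vacuum input $W$. We assume that $A$ is Hurwitz and that the plant starts in its zero-mean Gaussian invariant state $\varpi$.

Conjugate pairs of field quadratures are combined into annihilation processes, so that coupling operators need not be self-adjoint. The filter receives $p$ of the plant outputs, possibly all of them:
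$$
dY=\ell\,dt+d\mathfrak a .
$$
Here $\mathfrak a$ is the corresponding input annihilation process, and $\ell$ is linear in $X$.

The filter has a vector $b$ of $\nu$ annihilation operators on a Fock space $\mathfrak h$ and starts in the vacuum $|0\rangle$. Its Hamiltonian is $\Gamma$, and it is coupled to $Y$ by a $p$-vector $\Phi$ of operators. It is also coupled to its own vacuum noise $\omega$ by $\Psi=Db$, where the *loss matrix* $D$ is fixed. The filter is *lossless* if $D=0$. By the series product [13], the plant-filter state satisfies $\dot\rho=\mathcal L\rho$, where
$$
\mathcal L\rho=\mathcal L_P\rho+\mathcal L_F\rho+\sum_{j=1}^p\big([\ell_j\rho,\Phi_j^\dagger]+[\Phi_j,\rho\ell_j^\dagger]\big) \tag{2}
$$
and $\mathcal L_P,\mathcal L_F$ are the Lindblad generators of the two systems. Equivalently, the shared channels have the coupling vector $\ell+\Phi$, and the Hamiltonian acquires the term $\frac1{2i}(\Phi^\dagger\ell-\ell^\dagger\Phi)$.

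Given a complex matrix $S$ with $\nu$ rows, the filter has to estimate $s:=SX$. The cost is
$$
\mathcal Z:=\limsup_{t\to\infty}\mathbf EZ(t),\qquad
Z:=\sum_{i=1}^\nu\Big(\big(\operatorname{Re}(s_i-b_i)\big)^2+\big(\operatorname{Im}(s_i-b_i)\big)^2\Big), \tag{3}
$$
and it is minimized over $\Gamma$ and $\Phi$. This is the problem of [6], with all filter variables used in the estimate. If all outputs are received and $D$ is invertible, it is also the problem of [5, Section VIII] with $T_1=0$. Let $\mathcal Z_{\rm vac}$ be the cost of a filter which stays in the vacuum. Then
$$
\mathbf EZ-\mathcal Z_{\rm vac}=\mathbf E(b^\dagger b)-2\operatorname{Re}\mathbf E(s^\dagger b). \tag{4}
$$

A *linear* filter has
$$
\Gamma=b^\dagger R_-b+\tfrac12(b^\dagger R_+b^\#+{\rm h.c.}),\qquad \Phi=C_-b+C_+b^\#,
$$
with $R_-$ Hermitian and $R_+$ symmetric. Its parameters are $\theta=(\theta_-,\theta_+)$, where $\theta_\pm:=(R_\pm,C_\pm)$. It is *passive* if $\theta_+=0$. Its QSDE is
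$$
\begin{aligned}
db&=(a_-b+a_+b^\#)\,dt-C_-^*dY+C_+^TdY^\#-D^*d\omega,\\
a_-&=-iR_--\tfrac12(C_-^*C_--C_+^T\overline{C_+}+D^*D),\qquad
a_+=-iR_+-\tfrac12(C_-^*C_+-C_+^T\overline{C_-}).
\end{aligned} \tag{5}
$$
Let $\mathcal Y$ be the column formed by $Y$ and $\omega$. Stacking (5) with its adjoint gives a system with state $(b;b^\#)$, input $(\mathcal Y;\mathcal Y^\#)$, state matrix $a$ and input matrix $\beta$. The filter is *stable* if $a$ is Hurwitz. In the steady state,
$$
b(t)=\int_{-\infty}^t\big(h_-(t-\tau)\,d\mathcal Y(\tau)+h_+(t-\tau)\,d\mathcal Y^\#(\tau)\big),\qquad
\mathbf h(t):=e^{ta}\beta=\begin{bmatrix}h_-&h_+\\ \overline{h_+}&\overline{h_-}\end{bmatrix}. \tag{6}
$$
We write $h$ for the first $p$ columns of $h_-$. With $I_\pm:=\operatorname{diag}(I,-I)$, the canonical commutation relations (CCRs) give
$$
(\mathbf hI_\pm,\mathbf h)=I_\pm,\qquad\text{and in particular}\qquad (h_-,h_-)=I+(h_+,h_+). \tag{7}
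$$
The infimum of (3) over stable linear filters is denoted by $\mathcal Z_{\rm lin}$.

## IV. SECOND VARIATION OF THE COST

Let $\xi:=(\operatorname{Re}b;\operatorname{Im}b)$, and let $\mathfrak B$ be the algebra generated by the Weyl operators $e^{iu^T\xi}$ and the finite matrices on $\mathfrak h$. We perturb a stable linear filter as
$$
\Gamma\mapsto\Gamma+\delta K,\qquad \Phi\mapsto\Phi+\delta M, \tag{8}
$$
where $\delta$ is real, and $K=K^\dagger$ and $M_1,\dots,M_p$ belong to $\mathfrak B$. The generator (2) becomes $\mathcal L_\delta=\mathcal L_0+\delta\mathcal L_1+\delta^2\mathcal L_2$. Let $\rho_0$ be the Gaussian invariant state of $\mathcal L_0$.

**Lemma 1.** *The perturbed master equation has a unique solution which is continuous in $\mathfrak S$, and*
$$
\mathcal Z(\delta)=\mathcal Z(0)+\delta\mathcal Z_1+\delta^2\mathcal Z_2+O(|\delta|^3),\qquad \mathcal Z_j:=\operatorname{Tr}(Z\rho_j), \tag{9}
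$$
*where*
$$
\rho_1:=\mathcal R\mathcal L_1\rho_0,\qquad \rho_2:=\mathcal R(\mathcal L_1\rho_1+\mathcal L_2\rho_0),\qquad \mathcal R:=\int_0^\infty e^{t\mathcal L_0}dt. \tag{10}
$$
*The map $\mathcal R$ is continuous on the traceless elements of $\mathfrak S$. The operators $\rho_0,\rho_1,\rho_2$ depend smoothly on the plant matrices, $\theta$ and $D$.*

*Proof.* **Existence.** We use moment estimates of the type introduced in [14]. Let $\mathcal A_j$ be the span of the products of at most $j$ plant or filter variables and any number of elements of $\mathfrak B$. The algebra $\mathfrak B$ is closed under adjoints and under commutation with the variables. Hence $(\mathcal N+1)^{r/2}F(\mathcal N+1)^{-(r+j)/2}$ is bounded for all $F\in\mathcal A_j$ and all integers $r$. If $q$ is a polynomial of degree $2l$, then $[F,q]\in\mathcal A_{j+2l-1}$, and $[F,q]\in\mathcal A_{j+2l-2}$ when $F$ is itself a polynomial.

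The adjoint generator is
$$
q\mapsto i[\mathbf H,q]+\tfrac12\sum_j\big(\mathbf L_j^\dagger[q,\mathbf L_j]+[\mathbf L_j^\dagger,q]\mathbf L_j\big).
$$
The total Hamiltonian $\mathbf H$ is quadratic up to a term in $\mathcal A_1$, and each total coupling operator $\mathbf L_j$ is linear up to a term in $\mathfrak B$. For $q=(\mathcal N+1)^l$, the image is therefore bounded by $cq$ as a quadratic form.

Compress $\mathbf H$ and $\mathbf L_j$ by the spectral projection of $\mathcal N$ for $[0,r]$. This projection commutes with $q$, so the bound holds uniformly in $r$. The compressed equations have bounded generators, and their solutions are bounded in $\mathfrak S$ on bounded time intervals. The compressed generators tend to $\mathcal L_\delta$ in trace norm, uniformly on bounded subsets of $\mathfrak S$. By Duhamel's formula and trace norm contractivity, the solutions converge in trace norm, and hence in $\mathfrak S$, to a solution. The same formula shows that every solution is this limit.

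**Moments.** The adjoint of $e^{t\mathcal L_0}$ preserves the polynomials of degree at most $2l$ and takes each of them to a constant exponentially fast. The adjoint of $\mathcal L_\delta-\mathcal L_0$ annihilates constants and maps these polynomials into $\mathcal A_{2l}$, with coefficients $O(\delta)$. Thus $u(t):=\operatorname{Tr}(\rho(t)(\mathcal N+1)^l)$ satisfies
$$
u(t)\le c+c|\delta|\int_0^te^{-\lambda(t-\tau)}u(\tau)\,d\tau .
$$
Consequently, for each $j$, the seminorm $|\rho(t)|_j$ is bounded uniformly in $t\ge0$ and in sufficiently small $\delta$.

**Expansion.** The semigroup $e^{t\mathcal L_0}$ acts on characteristic functions by
$$
\chi(u)\mapsto\chi(e^{t\mathbf A^T}u)\,e^{-u^T\Sigma_tu/2},
$$
where the plant-filter state matrix $\mathbf A$ is Hurwitz and $\Sigma_t$ tends to a positive definite matrix. If $\chi(0)=0$, every Schwartz seminorm of this function decays exponentially. So for each $j$ there is $j'$ such that
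$$
|e^{t\mathcal L_0}\sigma|_j\le ce^{-\lambda t}|\sigma|_{j'}\qquad\text{whenever }\operatorname{Tr}\sigma=0, \tag{11}
$$
locally uniformly in the parameters. Hence $\mathcal R=-\mathcal L_0^{-1}$ is continuous on traceless operators. Smoothness follows from (11) and the identity $\widetilde{\mathcal R}-\mathcal R=\widetilde{\mathcal R}(\widetilde{\mathcal L}_0-\mathcal L_0)\mathcal R$ for two parameter values.

The traceless remainder $\Delta:=\rho-\rho_0-\delta\rho_1-\delta^2\rho_2$ satisfies
$$
\dot\Delta=\mathcal L_0\Delta+(\mathcal L_\delta-\mathcal L_0)\Delta+O(|\delta|^3).
$$
By (11), for each $j$ there is $j''$ with
$$
\limsup_{t\to\infty}|\Delta|_j\le c|\delta|\limsup_{t\to\infty}|\Delta|_{j''}+c|\delta|^3 .
$$
Three applications of this inequality, followed by the moment bound, give (9). ∎

The coefficient $\mathcal Z_1$ is the first variation studied in [5], [6]. The proof gives the same expansion if the upper limit in (3) is replaced by the lower limit.

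## V. SENSITIVITY OF THE COST FOR WEAK FIELDS

Sections V–VIII use the following assumption, with $S$ fixed.

**Assumption W.** The matrices specifying the plant Hamiltonian and coupling operators depend smoothly on a real parameter $\epsilon$ near $0$. At $\epsilon=0$, the matrix $A$ is Hurwitz and the received photon flux $\mathbf E(\ell^\dagger\ell)$ vanishes.

The flux is smooth and nonnegative, so it is $O(\epsilon^2)$. By the Cauchy–Schwarz inequality, $\mathbf E(\ell_j^\dagger X)=O(\epsilon)$. Therefore
$$
\kappa_\epsilon(t):=\big(\mathbf E(\ell_j(0)^\dagger s_i(t))\big)_{i\le\nu,\,j\le p}=\epsilon k(t)+O(\epsilon^2e^{-\lambda t}),\qquad t\ge0. \tag{12}
$$
The kernel $k$ has a rational Laplace transform. Its McMillan degree is denoted by $d$.

The kernel $\mathbf E(\ell^\#(t)\ell(0)^T)$ is $O(\epsilon^2)$ for each $t$, and its $\epsilon$-derivatives decay exponentially. It is therefore $O(\epsilon^2e^{-\lambda|t|})$. For a row $f\in L^2$ and $F:=\int f\,d\mathcal Y$, it follows that
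$$
\mathbf E(F^\dagger F)\le c\epsilon^2\|f\|^2,\qquad \mathbf E(FF^\dagger)=\|f\|^2+\mathbf E(F^\dagger F). \tag{13}
$$

**Example 1.** Take any stable linear plant, and pass its outputs, with coupling vector $L$, through a line of transmissivity $\epsilon^2$. The received channels have $\ell=\epsilon L$, and the lost ones have the coupling vector $\sqrt{1-\epsilon^2}\,L$. Assumption W holds, and $k_{ij}(t)=\mathbf E(L_j(0)^\dagger s_i(t))$. ▲

**Example 2.** Consider $m$ independent modes $\alpha_j$ with the Hamiltonian and the $2m$ coupling operators
$$
\sum_{j=1}^m j\phi\,\alpha_j^\dagger\alpha_j,\qquad \sqrt{2(N+1)}\,\alpha_j,\qquad \sqrt{2N}\,\alpha_j^\dagger, \tag{14}
$$
where $\phi>0$. Each mode has unit damping rate and a thermal invariant state with $N$ quanta on average. Let all outputs be received, and let $s=(x,0,\dots,0)^T$ with $x:=\sum_j(\alpha_j+\alpha_j^\dagger)$. Assumption W holds when $\sqrt N$ is replaced by $\epsilon$. The nonzero entries of $k$ are $\sqrt2\,e^{-(1-ij\phi)t}$, so $d=m$. ▲

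Now let the unperturbed filter be stable and passive. Call a perturbation *dark* if $K$ and the $M_j$ are finite matrices which annihilate $|0\rangle$. For the perturbed energy operators, put
$$
G:=-i\Gamma-\tfrac12\Phi^\dagger\Phi-\tfrac12\Psi^\dagger\Psi .
$$
Let $\mathfrak h_r$ be the span of the number states with $1,\dots,r$ quanta. For large $r$, this space is invariant under $G$. Without perturbation, $G=b^\dagger a_-b$, so $G$ is Hurwitz on $\mathfrak h_r$ for small perturbations. Define the *response* and the *gain* by
$$
h_{ij}(t):=-\langle0|b_ie^{tG}\Phi_j^\dagger|0\rangle,\qquad \mathcal J(\Gamma,\Phi):=\operatorname{Re}\operatorname{Tr}(h,k). \tag{15}
$$
For a passive filter, $h=-e^{ta_-}C_-^*$, in agreement with Section III. Let $\mathcal J_2$ be the coefficient of $\delta^2$ in $\mathcal J(\Gamma+\delta K,\Phi+\delta M)$.

**Lemma 2.** *Under Assumption W, fix a dark perturbation $(K,M)$. Then, locally uniformly in the parameters $(\theta_-,D)$ of a stable passive filter,*
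$$
\mathcal Z_2=-2\epsilon\mathcal J_2+O(\epsilon^2+|\theta_+|^2), \tag{16}
$$
*where $\mathcal Z_2$ is evaluated at $\theta=(\theta_-,\theta_+)$ and $\mathcal J_2$ at $(\theta_-,0)$.*

*Proof.* By Lemma 1, it suffices to find $\mathcal Z_2$ and its first derivatives in $\epsilon$ and $\theta_+$ at $\epsilon=0$, $\theta_+=0$. There $\ell_j\varpi=0$, so $\varpi\otimes|0\rangle\langle0|$ is invariant for every $\delta$. Hence $\rho_1=\rho_2=0$ and $\mathcal Z_2=0$.

We first describe $\sigma_j:=\partial_\epsilon(\ell_j\varpi)|_{\epsilon=0}$. Let $\mathcal V$ be the space of operators $z\varpi$ at $\epsilon=0$, where $z$ is linear in $X$. The characteristic function of $z\varpi$ is that of $\varpi$ multiplied by $iu^T\mathbf E(Xz)$. This identifies $\mathcal V$ with the range of $P:=\mathbf E(XX^T)$ at $\epsilon=0$, and $\mathcal L_P$ with $A$. That range is $A$-invariant because $P$ is a controllability Gramian.

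If $y$ is in the kernel of $P$ at $\epsilon=0$, then
$$
|y^*\mathbf E(X\ell_j)|^2\le(y^*Py)\,\mathbf E(\ell_j^\dagger\ell_j)=O(\epsilon^4).
$$
So $\partial_\epsilon\mathbf E(X\ell_j)|_{\epsilon=0}$ is in the range, and $\sigma_j\in\mathcal V$.

At $\epsilon=0$, each $\sigma\in\mathcal V$ satisfies $\sigma\ell_j^\dagger=0$ and $\ell_j\sigma\in\mathbb C\varpi$. For $\sigma\in\mathcal V+\mathbb C\varpi$, formula (2) gives
$$
\mathcal L_\delta(\sigma\otimes|\psi\rangle\langle0|)
=\mathcal L_P\sigma\otimes|\psi\rangle\langle0|+\sigma\otimes G|\psi\rangle\langle0|-\sum_j\ell_j\sigma\otimes\Phi_j^\dagger|\psi\rangle\langle0| . \tag{17}
$$
Let $\mathcal W$ be spanned by the operators $\sigma\otimes|\psi\rangle\langle0|$ with either $\sigma\in\mathcal V$, $\psi\in\mathfrak h_r$, or $\sigma=\varpi$, $\psi\in\mathfrak h_{r+1}$. By (17), $\mathcal L_\delta$ preserves this finite-dimensional space. It is block triangular there, and Hurwitz for small $\delta$.

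For $\theta_+=0$ and any $\epsilon$,
$$
\mathcal L_\delta(\varpi\otimes|0\rangle\langle0|)=-\sum_j\ell_j\varpi\otimes\Phi_j^\dagger|0\rangle\langle0|+{\rm h.c.}
$$
Differentiate the relation $\mathcal L_\delta(\rho_0+\delta\rho_1+\delta^2\rho_2)=O(\delta^3)$ in $\epsilon$, and use the injectivity of $\mathcal L_0$ on traceless operators. As an identity between the coefficients of $1,\delta,\delta^2$, this gives
$$
\begin{aligned}
\rho_0+\delta\rho_1+\delta^2\rho_2&=\varpi\otimes|0\rangle\langle0|+\epsilon(w+w^\dagger)+O(\epsilon^2),\\
w&:=-\sum_j\int_0^\infty e^{t\mathcal L_\delta}\big(\sigma_j\otimes\Phi_j^\dagger|0\rangle\langle0|\big)\,dt\ \in\mathcal W .
\end{aligned} \tag{18}
$$
Here $\varpi$ depends on $\epsilon$, while the generator in the integral is taken at $\epsilon=0$.

Of the terms of $Z$, only $-s^\dagger b$ can have a nonzero trace against an element of $\mathcal W$. This trace vanishes when $\sigma=\varpi$. By (12), $\operatorname{Tr}(s_i^\dagger e^{t\mathcal L_P}\sigma_j)=\overline{k_{ij}(t)}$. Hence (17) yields
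$$
\operatorname{Tr}(s_i^\dagger b_iw)=(h,k)_{ii}, \tag{19}
$$
and $\partial_\epsilon\mathcal Z_2=-2\mathcal J_2$.

Finally, at $\epsilon=0$ the cascade terms in (2) vanish on $\varpi\otimes|0\rangle\langle0|$. The derivative of $\mathcal L_F(|0\rangle\langle0|)$ in $\theta_+$ is $|\psi\rangle\langle0|+{\rm h.c.}$, where $\psi=(\partial G)|0\rangle$ is orthogonal to $|0\rangle$. The resulting correction to the state therefore contains only terms with $\sigma=\varpi$ and their adjoints. So $\partial_{\theta_+}\mathcal Z_2=0$. ∎

## VI. OPTIMAL LINEAR FILTERS

Call a finite-dimensional space of row-valued functions in $L^2(\mathbb R_+)$ *invariant* if it is closed under differentiation. Then $d$ is the dimension of the smallest invariant space containing the rows of $k$. Consider the contraction
$$
(\mathcal Tf)(t):=\int_0^\infty e^{-\tau}f(t+\tau)\,d\tau .
$$
Since $(1-\frac d{dt})\mathcal Tf=f$, it is injective, and a finite-dimensional space is invariant if and only if $\mathcal T$ preserves it. For a stable linear filter,
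$$
\mathcal T\mathbf h=T\mathbf h,\qquad \int_0^\infty e^{-t}\mathbf h\,dt=T\beta,\qquad T:=(I-a)^{-1}. \tag{20}
$$
Define
$$
g_\nu:=\sup\{\|P_{\mathcal E}k\|_{\rm nuc}:\ \mathcal E\text{ invariant},\ \dim\mathcal E\le\nu\},\qquad g_\infty:=\|k\|_{\rm nuc}.
$$

**Lemma 3.** *The supremum of $\mathcal J$ over stable passive lossless filters is $g_\nu$. If $\mathcal E$ is invariant and $\dim\mathcal E<\nu\le d$, then $\|P_{\mathcal E}k\|_{\rm nuc}<g_\nu$.*

*Proof.* By (7), the rows of the response of such a filter form an orthonormal basis of an invariant space. Conversely, any such basis $h$ satisfies $\dot h=a_-h$ for a Hurwitz matrix $a_-$. Integration of $(hh^*)^{\cdot}$ gives $a_-+a_-^*+h(0)h(0)^*=0$. So $h$ is the response of a passive lossless filter with $C_-=-h(0)^*$. An invariant space can be enlarged by adjoining functions $u^*e^{-\mu t}$ with $u\in\mathbb C^p$, $\mu>0$. The first assertion now follows from (1).

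In the second assertion, $k-P_{\mathcal E}k\ne0$, so this residual is not orthogonal to some $u^*e^{-\mu t}$. Adjoining that function adds a nonzero positive semidefinite matrix to the Gram matrix of the projection of $k$. The nuclear norm then increases strictly. ∎

We next estimate the cost of an arbitrary stable linear filter. The plant variables commute with the past output. Thus, for $\tau<t$,
$$
\mathbf E(s_i(t)^\dagger dY_j(\tau))=\overline{\kappa_\epsilon(t-\tau)_{ij}}\,d\tau,\qquad
\mathbf E(s_i(t)^\dagger dY_j(\tau)^\dagger)=O(\epsilon e^{-\lambda(t-\tau)})\,d\tau .
$$
Together with (6) and (13), this gives
$$
\mathbf E(s^\dagger b)=\operatorname{Tr}(h,\kappa_\epsilon)+O(\epsilon\|h_+\|),\qquad
\sqrt{\mathbf E(b^\dagger b)}\ge\|h_+\|-c\epsilon\|h_-\| .
$$
Substitute these into (4) and use $\|h_-\|^2=\nu+\|h_+\|^2$. For small $\epsilon>0$, uniformly in $\theta$ and $D$,
$$
\mathcal Z-\mathcal Z_{\rm vac}\ge\tfrac14\|h_+\|^2-2\epsilon\operatorname{Re}\operatorname{Tr}(h,k)-c\epsilon^2. \tag{21}
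$$
For a passive filter, $h_+=0$, and (13) gives $\mathcal Z=\mathcal Z_{\rm vac}-2\epsilon\mathcal J+O(\epsilon^2)$. By Lemma 3 and continuity in $D$,
$$
\mathcal Z_{\rm lin}\le\mathcal Z_{\rm vac}-2\epsilon g_\nu+o(\epsilon)\qquad\text{as }\epsilon\downarrow0,\ D\to0. \tag{22}
$$

The next lemma adapts the argument that best rational $L^2$ approximants exist and have full degree [15].

**Lemma 4.** *Let Assumption W hold and $\nu<d$. Consider a sequence of stable linear filters along which $\epsilon\downarrow0$, $D\to0$ and $\mathcal Z\le\mathcal Z_{\rm vac}-2\epsilon g_\nu+o(\epsilon)$. Along a subsequence, $\theta$ converges to the parameters of a stable passive lossless filter with $\mathcal J=g_\nu$, and*
$$
|\theta_+|^2=o(\epsilon),\qquad \mathcal Z=\mathcal Z_{\rm vac}-2\epsilon g_\nu+o(\epsilon).
$$

*Proof.* By (21),
$$
\tfrac14\|h_+\|^2\le2\epsilon\big(\operatorname{Re}\operatorname{Tr}(h,k)-g_\nu\big)+o(\epsilon). \tag{23}
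$$
Since $\|h\|^2\le\nu+\|h_+\|^2$, we get $\|h_+\|^2=O(\epsilon)$, and hence $(\mathbf h,\mathbf h)\to I$. By (20), $T=(\mathcal T\mathbf h,\mathbf h)(\mathbf h,\mathbf h)^{-1}$. So $T$ is bounded, and its off-diagonal blocks are $O(\|h_+\|)$.

Pass to a subsequence along which $T\to\operatorname{diag}(T_\circ,\overline{T_\circ})$ and $h\to h_\circ$ weakly. Then $\mathcal Th_\circ=T_\circ h_\circ$ and $(h_\circ,h_\circ)\preccurlyeq I$. The rows of $h_\circ$ thus span an invariant space $\mathcal E$ of dimension at most $\nu$. By (23) and (1),
$$
g_\nu\le\operatorname{Re}\operatorname{Tr}(h_\circ,k)\le\|P_{\mathcal E}k\|_{\rm nuc}\le g_\nu .
$$
Lemma 3 forces $\dim\mathcal E=\nu$. Also, (23) now gives $\|h_+\|^2=o(\epsilon)$, and (21) gives the asymptotics of $\mathcal Z$.

The rows of $h_\circ$ are independent and $\mathcal T$ is injective, so $T_\circ$ is invertible. Hence $a=I-T^{-1}$ converges. Its limit is Hurwitz, because $\dot h_\circ=(I-T_\circ^{-1})h_\circ$ and the rows of $h_\circ$ are independent and square integrable.

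By (20) and $D\to0$, the matrix $\beta$ also converges. The off-diagonal blocks of $a$ and $\beta$ are $O(\|h_+\|)$. By (5), $\theta$ converges and $\theta_+=O(\|h_+\|)$. The limit filter has response $h_\circ$. ∎

## VII. NONLINEAR DIRECTIONS OF DESCENT

An operator is called *even* or *odd* if it commutes or anticommutes with $(-1)^{\mathcal N}$, respectively.

**Lemma 5.** *Let $\nu<d$, and let a stable passive lossless filter have $\mathcal J=g_\nu$. Then there is a dark perturbation, with $K$ odd and $M$ even, for which $\mathcal J_2>0$.*

*Proof.* Write $C:=C_-$, and identify $\mathbb C^\nu$ with the one-quantum space $\mathfrak h_1$. Let $\mathcal E$ be the span of the rows of $h=-e^{ta_-}C^*$. The residual $k_\perp:=k-P_{\mathcal E}k$ is nonzero because $\nu<d$.

**An extra level.** Take an eigenvector of $a_-$ with eigenvalue $-\lambda_1$. For an even $n\ge2$, let $e$ be the normalized state with $n$ quanta in this mode. Then $Ge=-\mu e$, where $\mu:=n\lambda_1$ and $\operatorname{Re}\mu>0$. For $u\in\mathbb C^p$, put
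$$
M_j^\circ:=u_j|0\rangle\langle e|,\qquad K^\circ:=\tfrac1{2i}\big(M^{\circ\dagger}\Phi-\Phi^\dagger M^\circ\big).
$$
This is a dark perturbation. It places the transition $|0\rangle\langle e|$ downstream of the filter and changes $G$ to
$$
G_\delta^\circ=G-\delta M^{\circ\dagger}\Phi-\tfrac12\delta^2M^{\circ\dagger}M^\circ .
$$
The space $\mathfrak h_1\oplus\mathbb Ce$ is invariant under $G_\delta^\circ$, which is block triangular on it. Hence
$$
-\exp(tG_\delta^\circ)(\Phi_j+\delta M_j^\circ)^\dagger|0\rangle=h_{\bullet j}(t)+\big(\delta f_j(t)+O(\delta^3)\big)e .
$$
Here $h_{\bullet j}$ is the $j$th column of the unperturbed response, the remainder is measured in $L^2$, and the row $f$ solves
$$
\dot f=-\mu f-u^*Ch,\qquad f(0)=-u^* . \tag{24}
$$

Integrate $(fh^*)^{\cdot}$ over $\mathbb R_+$, using $(h,h)=I$ and $f(0)h(0)^*=u^*C$. This gives $(f,h)(a_-^*-\mu I)=0$. The second factor is Hurwitz, so $f$ is orthogonal to $\mathcal E$. For large $n$, the solution of (24) is
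$$
f(t)=-u^*\big(I+C(a_-+\mu I)^{-1}C^*\big)\exp(-\mu t)-u^*C(a_-+\mu I)^{-1}h(t).
$$
It follows that
$$
(f,k)=(f,k_\perp)=-u^*\big(I+C(a_-+\mu I)^{-1}C^*\big)\int_0^\infty\exp(-\mu t)\,k_\perp(t)^*\,dt .
$$
The matrix in parentheses tends to $I$ as $n\to\infty$. The integral is a nonzero rational function of $\mu$. We can therefore fix an even $n$ and a vector $u$ such that $z:=(f,k)^*\ne0$.

**Rotation into the estimate.** For $v\in\mathfrak h_1$, let $\Xi:=|v\rangle\langle e|-|e\rangle\langle v|$. Consider the curve of filters
$$
\exp(\delta\Xi)\,(\Gamma+\delta K^\circ,\ \Phi+\delta M^\circ)\exp(-\delta\Xi). \tag{25}
$$
Since $\Xi|0\rangle=0$, their response is the $\mathfrak h_1$-component of $\exp(\delta\Xi)(h+\delta ef)$, up to $O(\delta^3)$. This equals
$$
h+\delta^2\big(vf-\tfrac12vv^*h\big)+O(\delta^3).
$$
The coefficient of $\delta^2$ in the gain is thus
$$
\operatorname{Re}(z^*v)-\tfrac12\operatorname{Re}\big(v^*(h,k)v\big). \tag{26}
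$$
It is positive when $v$ is a sufficiently small positive multiple of $z$.

**Passage to a straight line.** The tangent to (25) is
$$
K:=K^\circ+[\Xi,\Gamma],\qquad M:=M^\circ+[\Xi,\Phi]. \tag{27}
$$
It is dark. Since $n$ is even, $K$ is odd and $M$ is even. The curve (25) differs from the line (8) by a dark perturbation of size $O(\delta^2)$, supported on a fixed finite set of number states. So $\mathcal J_2$ equals (26), provided the first variation of $\mathcal J$ vanishes in every dark direction $(\widetilde K,\widetilde M)$.

The unperturbed $G$ conserves the number of quanta. Hence, by (15), this first variation involves only the block of $\widetilde K$ on $\mathfrak h_1$ and the blocks of $\widetilde M_j$ from $\mathfrak h_1$ to $|0\rangle$. A passive linear perturbation has the same blocks. Its first variation vanishes because, by Lemma 3, the filter maximizes $\mathcal J$ on the open set of stable passive lossless filters. ∎

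**Theorem 1.** *Let Assumption W hold and $1\le\nu<d$. There are $\epsilon_0,c_0>0$ such that the following holds whenever $0<\epsilon<\epsilon_0$ and $\|D\|<\epsilon_0$.*

*The cost (3) attains its minimum over stable linear filters. For every minimizer $(\Gamma,\Phi)$, there are $K=K^\dagger$ and $M$, with $\|K\|+\sum_j\|M_j\|\le1$, such that*
$$
\mathcal Z(\Gamma+\delta K,\Phi+\delta M)\le\mathcal Z_{\rm lin}-c_0\,\epsilon\,\delta^2 \tag{28}
$$
*for all sufficiently small $|\delta|$. The operators $K,M_j$ can be chosen to be finite matrices. They can also be chosen to be finite linear combinations of Weyl operators.*

*Proof.* Suppose the assertion fails for $\epsilon_0=c_0=1/l$, for every $l\in\mathbb N$. This gives a sequence $\epsilon_l\downarrow0$, $D_l\to0$, after passing to a subsequence.

If there is no minimizer at index $l$, a minimizing sequence eventually leaves the compact set on which $|\theta|\le l$ and the spectral abscissa of $a$ is at most $-1/l$. Choose a stable filter outside this set with cost at most $\mathcal Z_{\rm lin}+\epsilon_l^2$. If this happened for infinitely many $l$, the chosen filters would have no subsequence converging to a stable filter. That contradicts (22) and Lemma 4.

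We may thus take minimizers $\theta_l$ for which the remaining assertions fail. By Lemma 4, a subsequence converges to a filter to which Lemma 5 applies, and $|\theta_{l,+}|^2=o(\epsilon_l)$. Fix the perturbation (27) for this limit filter, with $\mathcal J_2>0$. Lemma 2 gives, at $\theta_l$,
$$
\mathcal Z_2=-2\epsilon_l\big(\mathcal J_2+o(1)\big). \tag{29}
$$

Conjugation by the plant-filter parity operator preserves $Z$ and $M$. It changes the signs of $K$ and of all linear coupling operators. It therefore takes $\mathcal L_\delta$ to $\mathcal L_{-\delta}$, so $\mathcal Z_1=0$. After normalizing $(K,M)$, we obtain (28) from (9) and (29), for large $l$, with a constant independent of $l$.

It remains to treat Weyl variations. A finite matrix has the form $\int\eta(u)e^{iu^T\xi}du$ with a Schwartz function $\eta$. Replace $K$ and the $M_j$ by Riemann sums over finite grids which are symmetric about the origin. These sums retain the self-adjointness of $K$ and the parities, and their norms are bounded independently of $l$.

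As the grids are refined and enlarged, left and right multiplication by the sums converge on every element of $\mathfrak S$. By the Banach–Steinhaus theorem, so do the compositions in (10). For each $l$, a sufficiently fine and large grid therefore changes $\mathcal Z_2$ by at most $\epsilon_l^2$, so (29) persists. Both forms of (28) hold for large $l$, which is a contradiction. ∎

The optimal linear filter is thus a global minimum in the linear directions and a strict local maximum along the nonlinear line (8). By Example 1, this applies to every stable linear plant observed through a sufficiently lossy line, provided $\nu<d$ and $D$ is small. Example 2 with $m=2$, $\nu=1$ and a small $D\ne0$ is an instance of the problem exactly as formulated in [5].

## VIII. OPTIMAL COST OVER ALL CAUSAL FILTERS

Call a filter *causal* if the quadratures of $b(t)$ satisfy the Weyl CCRs and are affiliated with the von Neumann algebra generated by $Y$ on $[0,t]$ and an ancilla. The ancilla is arbitrary, but independent of the plant and its inputs. This covers Hudson–Parthasarathy filters with any additional degrees of freedom, since the unitary evolution of a cascade is the product of the evolutions of the filter and the plant.

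**Theorem 2.** *Let Assumption W hold.*

*(a) There is $c$ such that, for all small $\epsilon>0$, every causal filter satisfies*
$$
\mathbf EZ(t)\ge\mathcal Z_{\rm vac}-2\epsilon g_\infty-c\epsilon^2,\qquad t\ge0 .
$$

*(b) For $D=0$, there is a filter with $\nu$ modes, independent of $\epsilon$, for which*
$$
\mathcal Z=\mathcal Z_{\rm vac}-2\epsilon g_\infty+O(\epsilon^2).
$$
*It can be chosen linear if $\nu\ge d$.*

*(c) If $\nu<d$, then $g_\nu<g_\infty$, and $\mathcal Z_{\rm lin}=\mathcal Z_{\rm vac}-2\epsilon g_\nu+o(\epsilon)$ as $\epsilon\downarrow0$, $D\to0$.*

*Proof.* (a) Represent the state by a vector $\psi$. We may assume $\bar n:=\mathbf E(b^\dagger b)<\infty$. Let
$$
\widehat s=\int_0^t\big(f_-(t-\tau)\,dY(\tau)+f_+(t-\tau)\,dY^\#(\tau)\big)
$$
have the same symmetrized covariances with the past output as $s(t)$. This is the symmetrized conditional expectation discussed in [16]. By (13), the symmetrized covariance operator of $Y$ differs from that of the vacuum by $O(\epsilon)$. So $\widehat s$ exists, with $f_-=2\epsilon k+O(\epsilon^2)$ and $f_+=O(\epsilon)$ in $L^2[0,t]$, uniformly in $t$.

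We claim that every $F$ in the above algebra satisfies
$$
\mathbf E(s_i^\dagger F)=\tfrac12\mathbf E(\widehat s_i^{\,\dagger}F+F\widehat s_i^{\,\dagger}). \tag{30}
$$
For a Weyl operator of $Y$ times an ancilla operator, this follows from the Gaussian identity
$$
\mathbf E(ze^{iy})=i\,\mathbf E(zy)\,\mathbf Ee^{iy}
$$
for linear variables $z$ and $y=y^\dagger$, and from its counterpart with the opposite ordering. Both sides of (30) are weakly continuous in $F$, which proves the claim. Spectral truncation extends (30) to the quadratures of $b$. Hence
$$
\mathbf E(s^\dagger b)=\tfrac12\sum_i\big(\langle\widehat s_i\psi|b_i\psi\rangle+\langle b_i^\dagger\psi|\widehat s_i^{\,\dagger}\psi\rangle\big).
$$

The first sum is $O(\epsilon\sqrt{\bar n})$. By the CCRs, the Gram matrix of the vectors $b_i^\dagger\psi$ is at most $(1+\bar n)I$. By (13), the tuple of vectors $\widehat s_i^{\,\dagger}\psi$ has nuclear norm at most $2\epsilon g_\infty+O(\epsilon^2)$. From (1) and (4),
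$$
\mathbf EZ-\mathcal Z_{\rm vac}\ge\bar n-c\epsilon\sqrt{\bar n}-(2\epsilon g_\infty+c\epsilon^2)\sqrt{1+\bar n}\ge-2\epsilon g_\infty-c'\epsilon^2 .
$$

(b) Take an invariant space of dimension $\max(\nu,d)$ containing the rows of $k$. Choose an orthonormal basis whose first $\nu$ elements attain equality in (1). As in Lemma 3, this basis is the response of a stable passive lossless filter $(\Gamma',\Phi')$ with $\max(\nu,d)$ modes $b'$. If $\nu\ge d$, this is the required filter.

If $\nu<d$, list the number bases for $d$ modes and for $\nu$ modes in order of increasing total number. Begin each list with the vacuum and the first $\nu$ one-quantum states. Let $V$ be the unitary operator which matches the two lists. Each of the two number operators is bounded by a polynomial of the other, so $V$ identifies the two Schwartz spaces.

Define a filter on $\mathfrak h$ by $\Gamma:=V\Gamma'V^\dagger$ and $\Phi:=V\Phi'V^\dagger$. Its dynamics are unitarily equivalent to those of the linear filter. By (11), its cost is the expectation of $V^\dagger ZV$ in the Gaussian invariant state, which has the expansion (18) with $\delta=0$. For $i\le\nu$,
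$$
V^\dagger b_iV|0\rangle=0,\qquad \langle0|V^\dagger b_iV=\langle0|b_i' .
$$
So the computation leading to (19) is unchanged, and it gives the stated cost.

(c) The asymptotics follow from (22) and Lemma 4. That lemma also shows that $g_\nu$ is attained on a space $\mathcal E$ of dimension $\nu<d$. Then $k\ne P_{\mathcal E}k$, and so $g_\nu<g_\infty$. ∎

## IX. AN UNBOUNDED PERFORMANCE RATIO

The gains in Theorems 1 and 2 are small because the received field is small. We now drop Assumption W.

**Theorem 3.** *For every $\nu\ge1$ and $\Lambda>0$, there are a plant (14) with all outputs received, a target $s$, a loss matrix $D$, and a nonlinear filter with $\nu$ modes whose cost is at most $\mathcal Z_{\rm lin}/\Lambda$. One may take either*

*(a) $m=\nu+1$ and $D=0$; or*

*(b) $m=2$ and $D=\operatorname{diag}(0,\sqrt\gamma,\dots,\sqrt\gamma)$ with $\gamma$ large.*

*Proof.* Put $x_j:=\alpha_j+\alpha_j^\dagger$, $x:=\sum_jx_j$ and $s:=(\varsigma x,0,\dots,0)^T$. The parameters $N,\phi,\varsigma,\gamma$ are chosen large, in this order.

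**A bound for linear estimates.** Let $y$ be the output of a stable real linear system of order at most $2(m-1)$ driven by the quadratures of $Y$. We claim that
$$
\mathbf E(x-y)^2\ge2N \tag{31}
$$
when $\phi$ exceeds a threshold depending only on $N$ and $m$.

The system has at most $m-1$ poles in the open upper half-plane. So there is $j\le m$ such that the imaginary parts of all poles are at distance at least $\phi/2$ from $j\phi$. Let $f$ be the impulse response from the outputs of oscillator $j$, and let $y_j$ be its contribution to $y$. By independence, $\mathbf E(x-y)^2\ge\mathbf E(x_j-y_j)^2$.

The input-output transfer matrix of this oscillator is bounded on the imaginary axis, uniformly in $\phi$. It preserves the field CCRs, so its inverse is also uniformly bounded. Thus $\mathbf Ey_j^2\ge c\|f\|^2$. The correlation of $x_j$ with the past output quadratures is the real part of $e^{-zt}$ times a vector depending only on $N$, where $z:=1+ij\phi$. With $\widehat f$ the Laplace transform of $f$, we get
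$$
\mathbf E(x_j-y_j)^2\ge2N+1-c'|\widehat f(z)|+c\|f\|^2, \tag{32}
$$
where $c,c'$ depend only on $N$.

If $f\ne0$, take a minimal realization $f=v^Te^{tA_f}B_f$ with controllability Gramian $I$. Then $|v|=\|f\|$ and $B_fB_f^T=-A_f-A_f^T$. With $Q:=(zI-A_f)^{-1}$,
$$
QB_fB_f^TQ^*=Q+Q^*-2QQ^*\preccurlyeq Q+Q^* .
$$
Each eigenvalue of $Q$ has real part at most $1/\phi$. Hence
$$
|\widehat f(z)|^2\le\|f\|^2\operatorname{Tr}(Q+Q^*)\le\frac{4(m-1)}{\phi}\|f\|^2 .
$$
The right-hand side of (32) is therefore at least $2N+1-O(1/\phi)$, which proves (31).

**The linear cost.** We have $Z\ge(\varsigma x-\operatorname{Re}b_1)^2$, and the independent noise $\omega$ only adds to the error. In case (a), (31) gives $\mathcal Z_{\rm lin}\ge2\varsigma^2N$.

In case (b), we claim that $\mathcal Z_{\rm lin}\ge\varsigma^2N$ for large $\gamma$. Otherwise there are stable linear filters with smaller cost along a sequence $\gamma\to\infty$. Their second moments are bounded. So $\mathbf h$ is bounded in $L^2$, by the lower bound on the output spectrum used above.

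By (7), $|v|\le\|\mathbf h\|\,\|v\mathbf h\|$ for every row $v$. With (20), this gives $\|T\|\le\|\mathbf h\|^2$. Also by (20), $T\beta$ is bounded. The columns of $\beta$ include $-\sqrt\gamma$ times $2(\nu-1)$ distinct coordinate vectors. Every limit of $T$ therefore has rank at most $2$.

Pass to quadrature coordinates and to a weak limit of $\mathbf h$. By (20) and the injectivity of $\mathcal T$, the rows of this limit span a real invariant space of dimension at most $2$. So (31) applies to the limit. The error $\mathbf E(x-y)^2$ is convex and continuous in the impulse response, and hence weakly lower semicontinuous. The lower limit of the costs is then at least $2\varsigma^2N$, a contradiction.

**The nonlinear filter.** Start from the coherent absorber [10]. It has $m$ modes $\zeta_j$, the Hamiltonian $-\sum_jj\phi\,\zeta_j^\dagger\zeta_j$, and the coupling operators $-\sqrt{2N}\,\zeta_j^\dagger$ and $-\sqrt{2(N+1)}\,\zeta_j$ for the two channels in (14), respectively. It is a stable linear system, and the cascade term in the Hamiltonian vanishes.

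Let $\psi$ be the normalized product over $j$ of the two-mode squeezed vectors $\sum_l(N/(N+1))^{l/2}|l,l\rangle$. The total Hamiltonian and all total coupling operators annihilate $\psi$, so it is the invariant state. For $\widetilde x:=\sum_j(\zeta_j+\zeta_j^\dagger)$,
$$
\|(x-\widetilde x)\psi\|^2=2m\big(\sqrt{N+1}-\sqrt N\big)^2\le\frac m{2N}.
$$
Truncate $\widetilde x$ in the number basis and perturb its eigenvalues slightly. This gives a finite matrix $F=\sum_lz_l|\varphi_l\rangle\langle\varphi_l|$, with orthonormal $\varphi_l$ and distinct nonzero real $z_l$, such that
$$
\|(x-F)\psi\|^2\le m/N .
$$

Identify the space of the absorber with the Fock space of the single mode $b_1$, by matching number bases as in Theorem 2(b). Take the coherent vectors of $b_1$ with amplitudes $\varsigma z_l$, and orthonormalize them against the $\varphi_l$ and one another. All overlaps tend to zero as $\varsigma\to\infty$. The resulting vectors $\chi_l$ therefore tend weakly to zero and satisfy
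$$
(b_1/\varsigma-z_l)\chi_l\to0,\qquad (b_1^\dagger/\varsigma-z_l)\chi_l\to0 .
$$
The unitary operator $U:=I-\sum_l|\varphi_l-\chi_l\rangle\langle\varphi_l-\chi_l|$ interchanges $\varphi_l$ and $\chi_l$. Since $\psi$ and the $\varphi_l$ are fixed vectors in the domain of $b_1$,
$$
\varsigma^{-1}b_1U\psi=UF\psi+o(1),\qquad \varsigma^{-1}b_1^\dagger U\psi=UF\psi+o(1).
$$

Let $\Gamma$ and $\Phi$ be the energy operators of the absorber conjugated by $U$. They act only on the first filter mode, which is lossless in both cases. The other modes stay in the vacuum. By (11), the state of the plant and the first mode converges in $\mathfrak S$ to the pure state $U\psi$. Therefore, for large $\varsigma$,
$$
\mathcal Z=\varsigma^2\big(\|(x-F)\psi\|^2+o(1)\big)+\tfrac12(\nu-1)\le\frac{2m\varsigma^2}N .
$$
In both cases $\mathcal Z_{\rm lin}/\mathcal Z\ge N^2/(2m)$, which exceeds $\Lambda$ for large $N$. ∎

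## X. CONCLUSION

When the number of modes and the losses of a coherent quantum filter are fixed, nonlinear filters can outperform all linear ones for a linear plant and a quadratic cost. For weak fields, small losses and $\nu<d$, every optimal linear filter is a saddle point, so the first-order local sufficiency of [6] does not extend to second order. For lossless filters in the weak field limit, $\nu=d$ is the exact threshold for optimality of linear filters to first order in the field amplitude. For suitable strong fields, the ratio of the costs is unbounded.

The filters of Theorems 2 and 3 are not small perturbations of linear ones, and we make no claim about the ease of implementing them. The full-order case of Theorem 3 uses unequal damping of the filter modes. The results do not settle whether weak nonlinearity can improve an optimal full-order filter with uniform losses, and they do not cover coherent feedback.

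## REFERENCES

[1] R. L. Hudson and K. R. Parthasarathy, "Quantum Ito's formula and stochastic evolutions," *Commun. Math. Phys.*, vol. 93, pp. 301–323, 1984.

[2] H. I. Nurdin, M. R. James, and I. R. Petersen, "Coherent quantum LQG control," *Automatica*, vol. 45, pp. 1837–1846, 2009.

[3] Z. Miao and M. R. James, "Quantum observer for linear quantum stochastic systems," *Proc. IEEE Conf. Decision and Control*, 2012.

[4] I. G. Vladimirov and I. R. Petersen, "Coherent quantum filtering for physically realizable linear quantum plants," *Proc. European Control Conf.*, 2013.

[5] I. G. Vladimirov, "A transverse Hamiltonian variational technique for open quantum stochastic systems and its application to coherent quantum control," arXiv:1506.04737, 2015.

[6] I. G. Vladimirov, "Weyl variations and local sufficiency of linear observers in the mean square optimal coherent quantum filtering problem," arXiv:1506.07653, 2015.

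[7] I. G. Vladimirov, "A transverse Hamiltonian approach to infinitesimal perturbation analysis of quantum stochastic systems," *Entropy*, vol. 25, 1179, 2023.

[8] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[9] D. Soh, "Computational superiority of non-Markovian Kerr feedback in continuous-variable quantum reservoir computing," arXiv:2606.06689, 2026.

[10] K. Stannigel, P. Rabl, and P. Zoller, "Driven-dissipative preparation of entangled states in cascaded quantum-optical networks," *New J. Phys.*, vol. 14, 063014, 2012.

[11] D. Gottesman, A. Kitaev, and J. Preskill, "Encoding a qubit in an oscillator," *Phys. Rev. A*, vol. 64, 012310, 2001.

[12] M. Keyl, J. Kiukas, and R. F. Werner, "Schwartz operators," *Rev. Math. Phys.*, vol. 28, 1630001, 2016.

[13] J. Gough and M. R. James, "The series product and its application to quantum feedforward and feedback networks," *IEEE Trans. Automat. Control*, vol. 54, pp. 2530–2544, 2009.

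[14] A. M. Chebotarev and F. Fagnola, "Sufficient conditions for conservativity of minimal quantum dynamical semigroups," *J. Funct. Anal.*, vol. 153, pp. 382–404, 1998.

[15] L. Baratchart, "Existence and generic properties of $L^2$ approximants for linear systems," *IMA J. Math. Control Inform.*, vol. 3, pp. 89–101, 1986.

[16] M. Tsang, "Operational meanings of a generalized conditional expectation in quantum metrology," *Quantum*, vol. 7, 1162, 2023.
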